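# Finite sample corrections for nearest neighbour estimators of entropy and mutual information

Claude

*Autonomous unpublished manuscript*

We construct finite sample corrections for nearest neighbour estimators, answering a question of Evans. Let the sampling density be supported on a cube, with a logarithm of bounded second moment, and let $2\le t\le\log N$. A fixed linear combination of $k$th nearest neighbour estimators, computed from $N$ observations, then reproduces the first nearest neighbour estimator for $tN$ observations with error $N^{-1/t}$, up to a power of $(\log N)/t$. No smoothness is required. For the entropy estimator this error is optimal when $t$ is bounded away from 2, and it can be made to vanish uniformly if and only if $t=o(\log N)$. A positive density condition extends the range to $t=N^{o(1)}$. In dimension $m\ge3$, weights from the same family give an $\mathcal O(N\log^2N)$ time entropy estimator that attains the minimax rate $(N\log N)^{-s/(s+m)}$ over Lipschitz balls on the cube, for every smoothness $0<s\le2$, without knowledge of $s$.

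**Keywords: entropy; mutual information; nearest neighbour analysis; bias correction; adaptive estimation**

## 1. Introduction

The entropy of a random vector $X\in\mathbb R^m$ with density $\phi$ is $H(X)=-\mathcal E(\log\phi(X))$, and the mutual information between two vectors is $I(X,Y)=H(X)+H(Y)-H(X,Y)$. Given $N$ independent observations of $X$, the entropy estimator of Kozachenko & Leonenko (1987) is

$$\hat H_N^{(k)}=\psi(N)-\psi(k)+\frac1N\sum_{i=1}^N\log v(i,k),\tag{1.1}$$

where $\psi$ is the digamma function and $v(i,k)$ is the volume of the $k$th nearest neighbour ball of $X_i$. Evans (2008) combined three such estimators into a fast estimator $\hat I_{\mathrm V}^{(k)}$ of mutual information.

The weakness of these estimators is their bias. For estimators that count points in boxes, Grassberger (2003) found a correction that needs no assumption on the distribution. In the Poisson approximation, it reduces the bias due to a box of probability $p$ from $pE_1(Np)$ to $pE_1(2Np)$, where $E_1$ is the exponential integral. In effect, it doubles the sample size. Evans (2008, §2c) asked how corrections of this kind could be obtained for (1.1).

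We answer this question and determine how far such corrections can go. Throughout, $M=tN$ is the sample size to be imitated, and

$$\theta=\frac{\log N}{t},\qquad\text{so that}\qquad \mathrm e^{-\theta}=N^{-1/t}.$$

The following results hold for densities on the unit cube.

(i) If $\log\phi(X)$ has bounded second moment and $2\le t\le\log N$, a weighted sum of the $\hat H_N^{(k)}$ reproduces $\hat H_M^{(1)}$ with error $\mathcal O(\theta^9\mathrm e^{-\theta})$ (theorem 3.1). The weights depend only on $N$ and $M$. They also correct $\hat I_{\mathrm V}$, and the sample mean of any bounded function of a point and its nearest neighbour. With an extra factor $\log N$, the result extends to the estimator of Kraskov *et al.* (2004).

(ii) Over the same class, with $t$ bounded away from 2, no estimator of $\mathcal E(\hat H_M^{(1)})$ has error of smaller order than $\theta^{-11}\mathrm e^{-\theta}$ (theorem 4.2).

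(iii) Under the positive density condition used by Evans, with constant $\beta$, one can imitate $N^{1+a}$ observations for $0<a\le1$. The limiting error is at most $((\beta-1)/(\beta+1))^{1/a}$, up to a power of $a$. This is optimal if $\beta^2\ge2^m$ and the condition is imposed on sufficiently small balls (theorems 5.1 and 5.2).

(iv) For $m\ge3$, one weighted estimator attains the minimax rate for the entropy itself over Lipschitz balls of every smoothness $0<s\le2$ (theorem 3.3).

Sricharan *et al.* (2013), Berrett *et al.* (2019) and Noshad *et al.* (2019) use weights to cancel the terms of an asymptotic expansion of the bias, which requires smoothness. The densities in (i)–(iii) need have no such expansion. The rate in (iv) is due to Han *et al.* (2020), whose kernel estimator must be given $s$. Jiao *et al.* (2018) showed that (1.1) adapts to Hölder smoothness $s\le2$ on the torus, but only to within logarithmic factors.

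The closest precedents for (i) and (ii) concern discrete distributions. Good & Toulmin (1956) extrapolated the number of observed species from $N$ to $2N$ observations. Orlitsky *et al.* (2016) reached order $N\log N$, and Polyanskiy & Wu (2019) identified the exponent $1/t$ for that problem, using the $\chi^2$ form of Le Cam's method that we also use. Hao *et al.* (2018) and Hao & Orlitsky (2020) developed 'data amplification' for discrete plug-in estimators, including entropy. Truncated Bessel integrals appear in Hao *et al.* (2018) and Hao & Li (2020). For (iii) we use polynomial approximation and moment matching, as in Raskhodnikova *et al.* (2009), Jiao *et al.* (2015) and Wu & Yang (2016).

## 2. Estimation

We write $\|\cdot\|_2$ for the root mean square of a random variable. Positive constants $C$ and $c$ may depend on the dimensions and on the fixed parameters of a statement, but not on $N$, $M$ or the particular density. The sample size $N$ is assumed to be sufficiently large.

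### (*a*) *Nearest neighbours*

Distances are measured in the $\ell^\infty$ norm, and $i(k)$ is the index of the $k$th nearest neighbour of $X_i$. Since $X$ has a density, ties have probability zero. Let $\omega_x(v)$ be the probability of the ball with centre $x$ and *volume* $v$, and let $V_x(u)$ be the least $v$ for which $\omega_x(v)\ge u$.

Given $X_1$, the probabilities of the balls centred at $X_1$ that just reach $X_2,\dots,X_N$ are independent and uniform on $(0,1)$. The $k$th smallest has the beta density

$$f_{k,N}(u)=\frac{(N-1)!}{(k-1)!\,(N-1-k)!}\,u^{k-1}(1-u)^{N-1-k},$$

and its logarithm has mean $\psi(k)-\psi(N)$. Let $g_{k,N}$ be the gamma density with shape $k$ and rate $N-1$. Then $f_{k,N}(u)\le\mathrm e^{ku}g_{k,N}(u)$, so

$$\int_0^\infty|f_{k,N}-g_{k,N}|\le2\int_0^1ku\,f_{k,N}(u)\,\mathrm du=\frac{2k^2}{N}.\tag{2.1}$$

Each point is among the $k$ nearest neighbours of at most $\gamma k$ others, where $\gamma$ depends only on the dimension (Stone 1977). Indeed, cover the unit sphere by $\gamma$ sets of diameter less than one. In each of the corresponding cones with apex $X_j$, only the $k$ points closest to $X_j$ can have it among their $k$ nearest neighbours.

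If $\phi$ vanishes outside $[0,1]^m$, then $\omega_X(v)=1$ for $v\ge2^m$, and

$$\mathcal E(1/\omega_X(v))\le4^m/v\quad\text{for}\quad v\le2^m.\tag{2.2}$$

To see this, divide the cube into at most $4^m/v$ cells of side at most $v^{1/m}/2$. The ball about $X$ contains the cell of $X$, so each cell contributes at most one to the expectation.

### (*b*) *Admissible estimators*

**Definition 2.1.** A family of statistics $S_N^{(k)}$ is *admissible* with constant $A$ if there is a function $b:(0,1)\to[-A,A]$, called its *profile*, such that for all $N\ge4$ and $k\le N/2$,

$$\mathcal E(S_N^{(k)})=\int_0^1b(u)f_{k,N}(u)\,\mathrm du\quad\text{and}\quad\|S_N^{(k)}-\mathcal E(S_N^{(k)})\|_2\le\frac{Ak\log N}{\sqrt N}.$$

We set $b(u)=0$ for $u\ge1$. Let $\mathcal F_m(B)$ be the class of densities on $[0,1]^m$ for which $\int\phi\,(\log_+\phi)^2\le B$.

**Lemma 2.2.** *The following families are admissible, with constants depending only on the dimensions and on $B$.*

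(i) *$N^{-1}\sum_ih(Z_i,Z_{i(k)})$, where $|h|\le1$, $Z=(X,Y)$, and neighbours are determined by $X$, which has an arbitrary density on $\mathbb R^m$.*

(ii) *$\hat H_N^{(k)}$, for $\phi\in\mathcal F_m(B)$. Its profile is $b(u)=\mathcal E(\log(V_X(u)/u))$.*

(iii) *$\hat I_{\mathrm V}^{(k)}=\hat H_N^{(k)}(X)+\hat H_N^{(k)}(Y)-\hat H_N^{(k)}(X,Y)$, for a joint density in $\mathcal F_{m+n}(B)$.*

*Proof.* We use the inequality of Efron & Stein (1981) in the form $\operatorname{var}(F)\le\sum_j\mathcal E((F-F_j)^2)$, where $F_j$ is any statistic that does not involve the $j$th observation.

For (i), let $U$ be the probability of the ball centred at $X_1$ that just reaches $X_2$. The mean has the required form with $b(u)=\mathcal E(h(Z_1,Z_2)\mid U=u)$. Deleting one point changes the sum over $i$ by at most $2\gamma k+1$, which gives the variance bound.

For (ii), we have $v(1,k)=V_{X_1}(U_k)$, where $U_k$ has density $f_{k,N}$ and is independent of $X_1$. This gives the stated profile. Let $a>0$. By (2.2) and Markov's inequality,

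$$P(V_X(u)>u\mathrm e^{a})=P(\omega_X(u\mathrm e^a)<u)\le4^m\mathrm e^{-a}.$$

Fubini's theorem gives $\mathcal E(\omega_X(v);\,\phi(X)\le\mathrm e^a)\le v\mathrm e^a$, and hence

$$P(V_X(u)\le u\mathrm e^{-2a})\le P(\log\phi(X)>a)+\mathrm e^{-a}.$$

Thus $\|\log(V_X(u)/u)\|_2\le C$ for every $u$. It follows that $|b|\le C$ and $\|\log v(1,k)\|_2\le C\log N$.

Deleting a point affects at most $\gamma k+1$ terms of the sum in (1.1). The $i$th term is affected by $k+1$ of the possible deletions, each time by at most $|\log v(i,k)|+|\log v(i,k+1)|$. By the Cauchy–Schwarz inequality, the variance of the sum is at most $Ck^2N\log^2N$.

For (iii), the function $z(\log_+z)^2$ is convex. By Jensen's inequality the marginal densities lie in $\mathcal F_m(B)$ and $\mathcal F_n(B)$, so (ii) applies to all three terms. ■

### (*c*) *The weights*

Write $(a)_j=a(a+1)\cdots(a+j-1)$, and define

$$\Lambda_a(z)=\sum_{j\ge0}\frac{(-z)^j}{(a)_j\,j!}\quad\text{and}\quad\ell_k^{(a)}(y)=\sum_{j=0}^k\binom kj\frac{(-y)^j}{(a)_j}.$$

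The first is the normalized Bessel function $\Gamma(a)z^{(1-a)/2}J_{a-1}(2\sqrt z)$. The second is the Laguerre polynomial $L_k^{(a-1)}$ divided by its value at zero. For $a\ge1$ and $y,z\ge0$, they satisfy the classical bounds (Olver *et al.* 2010, §10.17 and (18.14.8))

$$|\Lambda_a(z)|\le C_a(1+z)^{1/4-a/2}\quad\text{and}\quad|\ell_k^{(a)}(y)|\le\mathrm e^{y/2}.\tag{2.3}$$

Let $1/\log N\le\varepsilon\le1/2$, and put $q=1-\varepsilon$ and $K=\lceil2\varepsilon^{-1}\log N\rceil$. For $y\ge0$, define

$$W_k(y)=q^k\ell_k^{(4)}(y),\qquad w_k(y)=W_{k-1}(y)-W_k(y),\qquad S[y]=\sum_{k=1}^Kw_k(y)S_N^{(k)}.\tag{2.4}$$

The next lemma shows that $S[y]$ averages the profile over balls of probability about $1/(yN)$. For large $y$, these are much smaller than a typical nearest neighbour ball.

**Lemma 2.3.** *Let $G_y(\lambda)=-\frac{\mathrm d}{\mathrm d\lambda}\big(\mathrm e^{-\varepsilon\lambda}\Lambda_4(qy\lambda)\big)$. There is an absolute constant $C$ such that, for every admissible family and every $y\ge0$,*

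$$\Big\|S[y]-\int_0^\infty b\Big(\frac{\lambda}{N-1}\Big)G_y(\lambda)\,\mathrm d\lambda\Big\|_2\le CA\,\mathrm e^{y/2}\,\frac{\log^5N}{\sqrt N}.\tag{2.5}$$

*Moreover, for $y\ge1$,*

$$|G_y(\lambda)|\le Cy(1+y\lambda)^{-2}.\tag{2.6}$$

*Proof.* Interchanging the order of summation gives

$$\sum_{k\ge0}W_k(y)\frac{\mathrm e^{-\lambda}\lambda^k}{k!}=\mathrm e^{-\varepsilon\lambda}\Lambda_4(qy\lambda).$$

On differentiating, we obtain

$$(N-1)G_y((N-1)u)=\sum_{k\ge1}w_k(y)g_{k,N}(u).$$

By (2.3), $|w_k(y)|\le2\mathrm e^{y/2}q^{k-1}$, and $q^K\le N^{-2}$. Hence, by (2.1), the mean of $S[y]$ differs from the integral in (2.5) by at most $CA\mathrm e^{y/2}K^3/N$. Its standard deviation is at most $2A\mathrm e^{y/2}K^2N^{-1/2}\log N$. Since $K\le3\log^2N$, this proves (2.5).

For (2.6), write

$$G_y(\lambda)=\varepsilon\mathrm e^{-\varepsilon\lambda}\Lambda_4(qy\lambda)+\tfrac14qy\,\mathrm e^{-\varepsilon\lambda}\Lambda_5(qy\lambda).$$

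Now apply (2.3), using $q\ge1/2$ and $\varepsilon\mathrm e^{-\varepsilon\lambda}\le\varepsilon/(1+\varepsilon\lambda)\le y/(1+y\lambda)$. ■

In fixed dimension, the $K$ nearest neighbours of all the points can be found in $\mathcal O(KN\log N)$ arithmetic operations (Vaidya 1989). This dominates the cost of (2.4) for $\hat H$ and $\hat I_{\mathrm V}$.

## 3. A small sample can imitate a larger one

### (*a*) *Correction without smoothness*

**Theorem 3.1.** *Let $M=tN$ be an integer, with $2\le t\le\log N$. There are weights $\tilde w_1,\dots,\tilde w_K$, with $K=\lceil4\theta\log N\rceil$, that depend only on $N$ and $M$ and satisfy*

$$\Big\|\sum_{k=1}^K\tilde w_kS_N^{(k)}-\mathcal E(S_M^{(1)})\Big\|_2\le CA\,\theta^9N^{-1/t}\tag{3.1}$$

*for every family that is admissible with constant $A$. The constant $C$ is absolute.*

*Proof.* Take $\varepsilon=1/(2\theta)$ and $L=\log N-10\log\log N$. Define $\tau$ by $\varepsilon+q\tau=(M-1)/(N-1)$, so that $\tau\ge t\ge2$. Let $T$ have the gamma distribution with shape 4 and scale $\tau$, and put

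$$\tilde w_k=\mathcal E\big(w_k(T\wedge L)\big).$$

Since $\mathcal E(T^j)=(4)_j\tau^j$, termwise integration gives

$$\mathcal E\big(\mathrm e^{-\varepsilon\lambda}\Lambda_4(qT\lambda)\big)=\mathrm e^{-\lambda(M-1)/(N-1)}.\tag{3.2}$$

Let $\mu(y)$ denote the integral in (2.5). Differentiating (3.2) shows that $\mathcal E(\mu(T))=\int b\,g_{1,M}$. By (2.1), this is within $2A/M$ of $\mathcal E(S_M^{(1)})$.

By (2.6), $|\mu(y)|\le CA$ for $y\ge L$. Replacing $T$ by $T\wedge L$ therefore changes $\mathcal E(\mu(T))$ by at most $CA\,P(T>L)$. The right-hand side of (2.5) equals $CA\mathrm e^{(y-L)/2}$. By Minkowski's inequality, the left-hand side of (3.1) is at most

$$CA\Big(\frac1M+P(T>L)+\mathcal E\big(\mathrm e^{(T-L)/2};\,T\le L\big)\Big).$$

Put $x=L/\tau\le\theta$. Then $P(T>L)\le C(1+x)^3\mathrm e^{-x}$. Because $\tau\ge2$, the last expectation is at most

$$\int_0^L\mathrm e^{(y-L)/\tau}\,\frac{y^3\mathrm e^{-y/\tau}}{6\tau^4}\,\mathrm dy=\frac{x^4\mathrm e^{-x}}{24}.$$

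Finally, $x\ge(L/t)(1-\varepsilon-1/N)\ge L/t-1$, and

$$\frac{10\log\log N}{t}=\frac{10\log(\theta t)}{t}\le5\log\theta+4.\tag{3.3}$$

Hence $\mathrm e^{-x}\le C\theta^5\mathrm e^{-\theta}$, which proves (3.1). ■

The standard deviation of $S_M^{(1)}$ is at most $AM^{-1/2}\log M\le CA\theta\mathrm e^{-\theta}$. Thus (3.1) also holds with $S_M^{(1)}$ itself in place of its mean.

By lemma 2.2, the theorem applies to $\hat H$ and $\hat I_{\mathrm V}$. At $t=2$ it doubles the sample size, as Grassberger's correction does, with error $N^{-1/2}$ up to logarithms. With $h(z,z')=\mathbf 1\{y\ne y'\}$, it predicts the error rate of the nearest neighbour classifier on a larger training set.

The first estimator of Kraskov *et al.* (2004), with $k=1$, is

$$\hat I_{\mathrm P,N}=\psi(1)+\psi(N)-\frac1N\sum_{i=1}^N\big(\psi(n_x(i)+1)+\psi(n_y(i)+1)\big).$$

Here $n_x(i)$ counts the $j\ne i$ for which $\|X_j-X_i\|$ is less than the distance from $Z_i$ to its nearest neighbour in the joint space, and $n_y(i)$ is defined similarly. These counts can grow as a power of $N$ (Evans 2008), but the estimator is still a mixture of admissible statistics.

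**Corollary 3.2.** *For $2\le t\le\log N$, there is a statistic $\tilde I$ of $N$ observations such that, for every density on $\mathbb R^{m+n}$,*

$$\|\tilde I-\mathcal E(\hat I_{\mathrm P,M})\|_2\le C\theta^9N^{-1/t}\log N.$$

*Proof.* Mark each observation independently with probability $p$. Put $d(i,j)=\|X_i-X_j\|$ if $j$ is marked, and $d(i,j)=\|Z_i-Z_j\|$ otherwise. Consider the proportion of indices $i$ whose $k$th nearest neighbour $j$, with respect to $d$, satisfies $d(i,j)=\|Z_i-Z_j\|$. Let $S_{N,p}^{(k)}$ be its average over the marks. Given $Z_i$, the $d(i,j)$ are independent with a common continuous distribution. As in lemma 2.2(i), this family therefore has a profile bounded by one.

For the variance, we bound the number of $i$ that have a given $j$ among their $k$ nearest neighbours with respect to $d$. If $j$ is unmarked, it must also be among their $k$ nearest neighbours in the joint space, so there are at most $\gamma k$ of them.

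If $j$ is marked, let $r_i$ be the rank of $X_j$ among the neighbours of $X_i$. Fewer than $k$ of the $r_i-1$ closer points can be marked. At most $\gamma r$ indices have $r_i\le r$, so the expected number of such $i$ is at most

$$\gamma\sum_{r\ge1}P(\operatorname{Bin}(r-1,p)<k)=\gamma k/p.$$

Since $j$ is marked with probability $p$, deleting it changes the averaged sum by at most $2\gamma k+1$. The family is thus admissible, uniformly in $p$.

For $k=1$, the index $i$ is counted exactly when none of the points contributing to $n_x(i)$ is marked. Hence $S_{N,p}^{(1)}=N^{-1}\sum_i(1-p)^{n_x(i)}$, and

$$\frac1N\sum_i\psi(n_x(i)+1)=\psi(1)+\int_0^1\big(1-S_{N,p}^{(1)}\big)\frac{\mathrm dp}p.$$

At sample size $M$, the range $p<M^{-2}$ contributes at most $1/M$. Apply theorem 3.1 to each remaining $p$ and integrate, which costs a factor $2\log M$. The terms in $n_y$ are treated in the same way. ■

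### (*b*) *Adaptive estimation*

For $0<s\le2$, let $\mathcal S_m(s,B)$ be the class of densities that vanish outside $[0,1]^m$ and satisfy

$$\int_{\mathbb R^m}|\phi(x+h)-2\phi(x)+\phi(x-h)|\,\mathrm dx\le B\|h\|^s\quad\text{for all}\quad h\in\mathbb R^m.$$

Every $L^p$ Lipschitz ball of smoothness $s$ on the cube, with $p\ge1$, is contained in such a class. For $2\le p<\infty$ and a sufficiently large fixed radius, Han *et al.* (2020, theorem 1) prove that the minimax root mean squared error for entropy over this ball has exact order

$$(N\log N)^{-s/(s+m)}+N^{-1/2}.\tag{3.4}$$

The additive error in (3.1) is too large to give this rate, so we use a single value of $y$ instead of a mixture.

**Theorem 3.3.** *Fix $0<\eta<1/2$. Let $\hat H_\eta$ be (2.4) applied to $\hat H_N^{(k)}$, with $\varepsilon=1/2$ and $y=\eta\log N$. It can be computed in $\mathcal O(N\log^2N)$ operations, and for every $0<s\le2$ and $B>0$,*

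$$\sup_{\phi\in\mathcal S_m(s,B)}\|\hat H_\eta-H\|_2\le C\big((N\log N)^{-s/(s+m)}+N^{\eta-1/2}\big).$$

*Proof.* Put $\phi_v(x)=\omega_x(v)/v$. Averaging the second difference over a ball gives $\int|\phi-\phi_v|\le Bv^{s/m}$. Since $\phi_v\le1/v$, it follows that $P(\phi(X)>2/v)\le2Bv^{s/m}$. Hence $\phi\in\mathcal F_m(C)$ and $|H|\le C$, and lemmas 2.2 and 2.3 apply.

The right-hand side of (2.5) is $\mathcal O(N^{\eta-1/2})$, and the integral of $G_y$ over $(0,N-1)$ is $1+\mathcal O(\mathrm e^{-N/2})$. Put $D=y(N-1)$. By (2.6), it remains to bound

$$\int_0^1|b(u)-H|\,\frac{D\,\mathrm du}{(1+Du)^2}.\tag{3.5}$$

We have

$$|b(u)-H|\le\mathcal E\Big|\log\frac{V_X(u)\phi(X)}u\Big|=\mathcal E\int_0^\infty\big|\mathbf 1\{\omega_X(v)<u\}-\mathbf 1\{v\phi(X)<u\}\big|\frac{\mathrm dv}v.$$

Substitute this into (3.5), and integrate over $u$ with $X$ and $v$ fixed. The result is at most

$$\Big|\frac1{1+D\omega_X(v)}-\frac1{1+Dv\phi(X)}\Big|\le\frac{|\phi(X)-\phi_v(X)|}{\phi(X)},$$

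whose mean is at most $Bv^{s/m}$. It is also at most

$$\frac{\mathbf 1\{v<2^m\}}{D\omega_X(v)}+\frac1{Dv\phi(X)},$$

whose mean is at most $C/(Dv)$ by (2.2). Thus (3.5) is at most

$$C\int_0^\infty\min\Big\{v^{s/m},\frac1{Dv}\Big\}\frac{\mathrm dv}v\le CD^{-s/(s+m)}.$$

The time bound holds because $K=\lceil4\log N\rceil$. ■

By (3.4), $\hat H_\eta$ attains the minimax rate whenever $s/(s+m)<1/2-\eta$. For $m\ge3$, the choice $\eta=1/20$ covers every $0<s\le2$.

The marginals of a density in $\mathcal S_{m+n}(s,B)$ belong to $\mathcal S_m(s,B)$ and $\mathcal S_n(s,B)$. The same weights applied to $\hat I_{\mathrm V}^{(k)}$ therefore give the same upper bound for mutual information, with $m+n$ in place of $m$.

## 4. No correction can do much better

Write $h_M(\phi)=\mathcal E(\hat H_M^{(1)})$. For a class $\mathcal C$ of densities, define

$$\mathcal R_{N,M}(\mathcal C)=\inf_{\hat h}\sup_{\phi\in\mathcal C}\|\hat h-h_M(\phi)\|_2,$$

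where the infimum is over all estimators based on $N$ observations.

Both of our lower bounds use the following construction, all parts of which may depend on $N$. Let $Q_1,\dots,Q_J$ and $R$ be disjoint subsets of the cube, and let $\phi_0\ge0$ vanish on them. For $p\in[0,\infty)^J$, form $\phi_p$ from $\phi_0$ by spreading mass $p_j$ uniformly on $Q_j$, and mass $r(p)=1-\int\phi_0-\sum_jp_j$ uniformly on $R$. Let $\mathcal A$ be a set of vectors $p$ for which $\phi_p$ is a density, and put $N'=N+10\sqrt N$.

**Lemma 4.1.** *Suppose that two priors $\Pi_\pm$ on $p$ and a function $\Psi(p)$ satisfy the following conditions as $N\to\infty$, for some numbers $r_0\ge1/4$, $\Psi_0$ and $\Delta>0$.*

(i) *The total variation distance between the two laws of a vector of conditionally independent Poisson counts, with means $N'p_j$, tends to zero.*

(ii) *Under both priors, $\sqrt N(r(p)-r_0)\to0$ in probability.*

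(iii) *With probability at least $0.9$ under $\Pi_\pm$, we have $p\in\mathcal A$ and $\pm(\Psi(p)-\Psi_0)\ge\Delta$.*

*Then, for large $N$, every estimator of $\Psi(p)$ from $N$ observations of $\phi_p$ has root mean squared error at least $\Delta/2$ for some $p\in\mathcal A$.*

*Proof.* Suppose that an estimator has error at most $e$ throughout $\mathcal A$. A Poisson process of intensity $N'\phi_p$ has at least $N$ points with probability at least $0.98$. Apply the estimator to $N$ randomly chosen points, and test between the priors by comparing the result with $\Psi_0$.

Now replace the mean count in $R$ by $N'r_0$. The total variation distance between Poisson laws with means $a$ and $a'$ is at most $|a-a'|/\sqrt{a'}$. By (ii), (iii) and Chebyshev's inequality, each error probability of the test in the modified experiment is at most $0.12+e^2/\Delta^2+o(1)$.

In that experiment, the counts in the $Q_j$ are sufficient. By (i), the two error probabilities sum to at least $1-o(1)$. Hence $e^2/\Delta^2\ge0.38-o(1)$. ■

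**Theorem 4.2.** *Let $m\ge1$, $B\ge1$ and $t_0>2$. For $t_0\le t\le\log N$,*

$$c\,\theta^{-11}N^{-1/t}\le\mathcal R_{N,M}(\mathcal F_m(B))\le C\theta^9N^{-1/t}.$$

*For $t\ge\log N$, we have $\mathcal R_{N,M}(\mathcal F_m(B))\ge c$.*

*Proof.* The upper bound is theorem 3.1. For the lower bounds we may assume that $\theta\ge\theta_0$, where $\theta_0$ is a large constant. Otherwise, keep $M$ fixed and increase $N$ until $\theta\in[\theta_0,2\theta_0]$, which cannot increase the risk. All estimates below are uniform in $t$.

*The priors.* Let $\chi(\xi)=(\xi-1)^5(2-\xi)^5$, and define

$$\sigma(z)=c_0\int_1^2\chi(\xi)\,\xi\Lambda_2(\xi z)\,\mathrm d\xi.$$

The power series gives $6!\,\xi\Lambda_2(\xi z)=\partial_\xi^5(\xi^6\Lambda_7(\xi z))$. Five integrations by parts and (2.3) then give $|\sigma(z)|\le C(1+z)^{-13/4}$. Choose $c_0>0$ so that $\int_0^\infty|\sigma|\le1/4$.

In this proof, put

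$$\varepsilon=1/\theta,\qquad L=(1+\varepsilon)(\log N+10\log\log N),\qquad J=\lfloor c_1LN'/\theta^2\rfloor,$$

where $c_1$ is a small constant. Let $\pi_\pm$ be the probability measure with density

$$\mathrm e^{-\varepsilon z/L}\big(\max\{\pm\sigma(z),0\}+(\varepsilon/L)^3\big)$$

on $(0,\infty)$, and with its remaining mass at zero. That mass is at least $1/2$, and both measures have second moments bounded by an absolute constant. Under $\Pi_\pm$, draw $z_1,\dots,z_J$ independently from $\pi_\pm$, and set $p_j=z_j/(LN')$.

*The priors are indistinguishable.* Termwise integration and Kummer's transformation ${}_1F_1(k+1;2;-x)=\mathrm e^{-x}{}_1F_1(1-k;2;x)$ give, for $k\ge1$ and $\alpha>0$,

$$\int_0^\infty\Lambda_2(y\lambda)\,\mathrm e^{-\alpha\lambda}\frac{\lambda^k}{k!}\,\mathrm d\lambda=\alpha^{-k-1}\mathrm e^{-y/\alpha}\ell_{k-1}^{(2)}(y/\alpha).\tag{4.1}$$

Let $P_\pm$ be the law of a Poisson count with mean $z/L$, where $z$ has law $\pi_\pm$. Apply (4.1) with $y=\xi L$ and $\alpha=1+\varepsilon$. By (2.3),

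$$|P_+(k)-P_-(k)|\le CL(1+\varepsilon)^{-k}\mathrm e^{-L/(2+2\varepsilon)}\quad\text{for}\quad k\ge1.$$

The difference at $k=0$ is bounded by the sum of these differences. Also, $P_-(0)\ge1/2$ and $P_-(k)\ge\varepsilon^3L^{-2}(1+\varepsilon)^{-k-1}$. Therefore

$$\sum_{k\ge0}\frac{(P_+(k)-P_-(k))^2}{P_-(k)}\le CL^4\varepsilon^{-4}\mathrm e^{-L/(1+\varepsilon)}\le\frac C{N\log^2N}.$$

Since $J\le CN\log N$, condition (i) of lemma 4.1 holds.

*The priors are separated.* Let

$$\Psi(p)=\sum_jp_j\big(1-\mathrm e^{-(M-1)p_j}\big).$$

By (4.1) with $k=1$,

$$F(x):=\int_0^\infty z\,\mathrm e^{-z/x}\sigma(z)\,\mathrm dz=c_0x^2\int_1^2\chi(\xi)\,\xi\,\mathrm e^{-\xi x}\,\mathrm d\xi.$$

Thus $cx^{-4}\mathrm e^{-x}\le F(x)\le Cx^2\mathrm e^{-x}$ for $x\ge1$. The prior means of $\sum_jp_j$ differ by $JF(L/\varepsilon)/(LN')=\mathcal O(1/N)$. Those of $\Psi$ differ in absolute value by

$$\frac J{LN'}F(x)+\mathcal O(1/N),\qquad\text{where}\quad x=\frac L{\varepsilon+(M-1)/N'}.$$

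By (3.3), $\theta/2\le x\le\theta+5\log\theta+C$. The leading term is therefore at least $c\theta^{-11}\mathrm e^{-\theta}$. Because $t\ge t_0>2$, this is of larger order than $N^{-1/2}$.

Under either prior, both $\Psi$ and $\sum_jp_j$ have standard deviation at most $C\sqrt J/(LN')=o(N^{-1/2})$. The mean of $\sum_jp_j$ is at most $Cc_1$. Take $\phi_0=0$ and $c_1$ small. Then condition (ii) holds. After relabelling the priors if necessary, the separation in (iii) holds with probability tending to one, with

$$\Delta=c\,\theta^{-11}\mathrm e^{-\theta}.$$

*The densities.* Let $R=\{x\in[0,1]^m:x_1\ge1/2\}$. Divide $[0,1/2]^m$ into $\lceil J^{1/m}\rceil^m$ equal cells, of side $d$. Place cubes $Q_j$ of side $\zeta d$ at the centres of $J$ of them, where $\zeta=\mathrm e^{-2\theta}$. Let $\Phi$ contract each $Q_j$ towards its centre by a factor of two and leave $R$ fixed. Let $\phi_p'$ be the density of $\Phi(X)$ when $X$ has density $\phi_p$.

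Both densities are at most $2$ on $R$, and at most $z_j(8/\zeta)^m$ on $Q_j$. For each of them,

$$\int\phi\,(\log_+\phi)^2\le(\log2)^2+\frac{C\theta^2}{LN'}\sum_j(z_j+z_j^2).$$

The last term has mean at most $Cc_1$. Let $\mathcal A$ be the set of $p$ for which both are densities in $\mathcal F_m(1)$. For small $c_1$, Markov's inequality shows that $\mathcal A$ has prior probability at least $0.95$. Lemma 4.1 now applies.

*The reduction.* Apply $\Phi$ to a sample of size $M$. If a point shares its cube $Q_j$ with another point, its nearest neighbour distance is exactly halved. For any other point, each distance to the rest of the sample is either unchanged, or is at least $d/4$ and changes by at most $\zeta d$. Taking expectations in (1.1) gives

$$h_M(\phi_p)-h_M(\phi_p')=m\log2\sum_jp_j\big(1-(1-p_j)^{M-1}\big)+\mathcal O(\zeta).$$

The sum equals $\Psi(p)+\mathcal O(1/M)$. Suppose that an estimator of $h_M$ has error at most $e$ over $\mathcal F_m(B)$. Applying it to a sample and to its image under $\Phi$ gives an estimator of $\Psi$ with error at most $C(e+\zeta+1/M)$ on $\mathcal A$. This must be at least $\Delta/2$. For $\theta_0$ and $N$ large, the terms $\zeta$ and $1/M$ are negligible, so $e\ge c\Delta$. ■

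**Corollary 4.3.** *For $B\ge1$ and $t\ge2$, we have $\mathcal R_{N,M}(\mathcal F_m(B))\to0$ if and only if $t=o(\log N)$.*

## 5. Positive density extends the range

The densities in §4 consist partly of small isolated clusters. These are excluded by the positive density condition of Evans (2008, definition 2.1), which we normalize by volume. For $\beta>1$ and $0<\delta\le1$, let $\mathcal P_m(\beta,\delta)$ be the class of densities on $[0,1]^m$ for which

$$1/\beta\le\rho_x(v):=\omega_x(v)/v\le\beta$$

whenever $0<v\le\delta$ and $x$ lies in the support. Put $\kappa=(\beta+1)/(\beta-1)$. The interval $[1/\beta,\beta]$ has half-length $\nu=(\beta-1/\beta)/2$ and midpoint $\bar\rho=\nu(\kappa+1/\kappa)/2$.

**Theorem 5.1.** *There are constants $C$ and $C_1>1$ such that, for every $t\ge2$,*

$$\mathcal R_{N,M}(\mathcal P_m(\beta,\delta))\le C(k+1)\kappa^{-k},\qquad\text{where}\quad k=\Big\lfloor\frac{\log N}{\log(C_1t)}\Big\rfloor.$$

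*Proof.* Since $\phi\le\beta$ almost everywhere, $h_M$ is bounded by lemma 2.2, so we may assume that $k\ge1$. The constants below do not depend on $k$. With $M'=M-1$,

$$h_M=\mathcal E\int_0^\infty\big((1-\omega_X(v))^{M'}-(1-v)_+^{M'}\big)\frac{\mathrm dv}v.\tag{5.1}$$

Substitute $z=M'v$, and let $z_1=\beta k\log\kappa$. We have $z_1/M'\le\delta$ for large $N$. By the positive density condition, the range $z>z_1$ contributes $\mathcal O(\kappa^{-k}+1/M)$. On the remaining range, use $|(1-u)_+^{M'}-\mathrm e^{-M'u}|\le M'u^2\mathrm e^{-M'u}$. With $F_z(\rho)=\mathrm e^{-z\rho}-\mathrm e^{-z}$, this gives

$$h_M=\mathcal E\int_0^{z_1}F_z\big(\rho_X(z/M')\big)\frac{\mathrm dz}z+\mathcal O(\kappa^{-k}+1/M).\tag{5.2}$$

For $r>1$, let $E_r$ be the filled ellipse $\{\bar\rho+\nu(w+1/w)/2:1\le|w|\le r\}$. If an entire function is bounded by $D$ on $E_r$, its $j$th Chebyshev coefficient on $[1/\beta,\beta]$ has modulus at most $2Dr^{-j}$ (Trefethen 2013, theorem 8.1). Let

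$$P_z(\rho)=\sum_{j=0}^ka_j(z)\rho^j$$

be the Chebyshev series of $F_z$, truncated at degree $k$.

The ellipse $E_\kappa$ has a vertex at zero and lies in the closed right half-plane. Thus $|F_z(\rho)|\le z|\rho-1|\le Cz$ on $E_\kappa$, and

$$|F_z-P_z|\le Cz\kappa^{-k}\quad\text{on}\quad[1/\beta,\beta].\tag{5.3}$$

Next take $r=2\kappa z_1/z\ge2\kappa$. On $E_r$ we have $|F_z|\le C^k$, and the $j$th Chebyshev polynomial is bounded by $r^j$. Hence $|P_z|\le C^k$ there. Since $E_r$ contains the disc $|\rho|\le cr$, Cauchy's estimate gives

$$|a_j(z)|\le C^k(z/k)^j.\tag{5.4}$$

Let $v^jU_j(v)$ be the proportion of ordered $(j+1)$-tuples of distinct observations whose last $j$ members lie in the ball of volume $v$ about the first. Then $U_0=1$ and $\mathcal E(U_j(v))=\mathcal E(\rho_X(v)^j)$. Our estimator is

$$\hat h=\int_0^{z_1}\sum_{j=0}^ka_j(z)U_j(z/M')\frac{\mathrm dz}z.$$

By (5.2) and (5.3), its bias is $\mathcal O(k\kappa^{-k}+1/M)$.

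Two random tuples share exactly $l\ge1$ indices with probability at most

$$\binom{j+1}l^2l!\,(2/N)^l\le C^kk^{l-1}N^{-l}.$$

Join the first member of each tuple to the other members. The resulting graph is connected and has $2j+2-l$ vertices. Integrating along a spanning tree shows that both tuples are counted with probability at most $(\beta v)^{2j+1-l}$. Disjoint tuples are independent. Since $kt/z\ge c$, we obtain

$$\operatorname{var}(U_j(z/M'))\le\frac{C^k}N\sum_{l=1}^{j+1}\Big(\frac{kt}z\Big)^{l-1}\le\frac{C^k}N\Big(\frac{kt}z\Big)^j.$$

By (5.4) and Minkowski's inequality, the standard deviation of $\hat h$ is at most

$$\frac{C^k}{\sqrt N}\sum_{j=1}^k\int_0^{z_1}\Big(\frac{tz}k\Big)^{j/2}\frac{\mathrm dz}z\le\frac{(C_0t)^{k/2}}{\sqrt N},$$

for some $C_0\ge1$. With $C_1=C_0\kappa^2$, both this quantity and $1/M$ are at most $\kappa^{-k}$. ■

**Theorem 5.2.** *Let $\beta^2\ge2^m$, and let $\delta$ be sufficiently small in terms of $m$ and $\beta$. There is $c>0$ such that, for every fixed integer $k\ge1$ and every sequence $M\ge N^{1+1/k}$,*

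$$\liminf_{N\to\infty}\mathcal R_{N,M}(\mathcal P_m(\beta,\delta))\ge c\,k^{-2}\kappa^{-k}.$$

*Proof.* Let $\phi_0$ equal $\beta$ on the frame of points of the cube within distance $w$ of its boundary, and zero elsewhere. Let $Q$ be a central cube, and let $R$ be the remainder. Divide $Q$ into $J$ equal cubes $Q_j$, where $J$ is the largest $m$th power not exceeding $N^{1+1/(k+1)}$. Give $Q_j$ a constant density $\rho_j\in[1/\beta,\beta]$.

Choose $w$ and the volume $|Q|$ so small that $r(p)\ge1/4$ and the density on $R$ always lies in $[1/\beta,\beta]$. Let $\delta\le w^m$. If a ball of volume at most $\delta$, centred in the unit cube, leaves that cube, then its part inside lies in the frame and makes up a fraction at least $2^{-m}$ of it. Since $\beta2^{-m}\ge1/\beta$, every $\phi_p$ belongs to $\mathcal P_m(\beta,\delta)$.

We claim that $h_M(\phi_p)-H(\phi_p)\to0$ uniformly in $p$. This difference is given by (5.1) with $1-v\phi_p(X)$ in place of $1-v$. For large fixed $D$, the range $M'v\notin[1/D,D]$ contributes $\mathcal O(1/D)+o(1)$. In the remaining range, the integrand vanishes unless the ball meets a discontinuity of $\phi_p$. This has probability $\mathcal O((JD/M)^{1/m})=o(1)$, which proves the claim.

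Put $l=k+3$. Under $\Pi_\pm$, let $\rho_j=\bar\rho+\nu\cos\alpha_j$, where the $\alpha_j$ are independent with density $(1\pm\cos l\alpha)/\pi$ on $[0,\pi]$. The two laws of $\rho_j$ have equal moments of all orders below $l$. Since $J/N\to\infty$, condition (ii) of lemma 4.1 holds.

The Poisson means are at most $\lambda=\mathcal O(N^{-1/(k+1)})$. When the Poisson probabilities are expanded in powers of the mean, all terms of degree below $l$ cancel. The distance in condition (i) is therefore at most

$$2J\sum_{j\ge l}\frac{(2\lambda)^j}{j!}=\mathcal O(N^{-1/(k+1)}).$$

Finally, $\rho=\bar\rho+\nu\cos\alpha=\tfrac12\nu\kappa|1+\kappa^{-1}\mathrm e^{\mathrm i\alpha}|^2$, so

$$\log\rho=\log(\nu\kappa/2)+2\sum_{j\ge1}\frac{(-1)^{j-1}}{j\kappa^j}\cos j\alpha.$$

The prior means of $\rho\log\rho$ differ by its coefficient of $\cos l\alpha$, whose modulus is

$$\nu\kappa^{-l}\Big(\frac\kappa{l(l-1)}-\frac1{\kappa\,l(l+1)}\Big)\ge c\,k^{-2}\kappa^{-k}.$$

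By the law of large numbers, $H(\phi_p)$ converges under the two priors to limits that differ by $|Q|$ times this amount. Lemma 4.1, with $\Psi(p)=h_M(\phi_p)$, completes the proof. ■

**Corollary 5.3.** *Let $\beta$ and $\delta$ be as in theorem 5.2, and let $t\ge2$. Then $\mathcal R_{N,M}(\mathcal P_m(\beta,\delta))\to0$ if and only if $\log t=o(\log N)$. If $M=\lceil N^{1+a}\rceil$ with fixed $0<a\le1$, every limit point of this risk lies between $ca^2\kappa^{-1/a}$ and $Ca^{-1}\kappa^{-1/a}$, with constants independent of $a$.*

## 6. Conclusion

Nearest neighbour estimators admit finite sample corrections of Grassberger's kind, and for entropy we have determined their reach. On a cube, a moment condition allows the sample size to be multiplied by any factor $o(\log N)$ with uniformly vanishing error, and by no larger factor. Under the positive density condition, with the parameters of theorem 5.2, the corresponding limit is $N^{o(1)}$. The logarithmic gain is also enough to make a weighted nearest neighbour estimator adaptively minimax for $m\ge3$ and $0<s\le2$.

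Our lower bounds concern the entropy estimator only, and we have not proved their analogues for mutual information. Theorem 3.3 does not reach the parametric rate, which is attainable for sufficiently smooth densities in one and two dimensions. The results are asymptotic, and the best choice of weights for moderate samples remains a question for numerical study.

## References

Berrett, T. B., Samworth, R. J. & Yuan, M. 2019 Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *Ann. Stat.* **47**, 288–318.

Efron, B. & Stein, C. 1981 The jackknife estimate of variance. *Ann. Stat.* **9**, 586–596.

Evans, D. 2008 A computationally efficient estimator for mutual information. *Proc. R. Soc. A* **464**, 1203–1215.

Good, I. J. & Toulmin, G. H. 1956 The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43**, 45–63.

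Grassberger, P. 2003 Entropy estimates from insufficient samplings. (arXiv:physics/0307138)

Han, Y., Jiao, J., Weissman, T. & Wu, Y. 2020 Optimal rates of entropy estimation over Lipschitz balls. *Ann. Stat.* **48**, 3228–3250.

Hao, Y. & Li, P. 2020 Optimal prediction of the number of unseen species with multiplicity. *Adv. Neural Inf. Process. Syst.* **33**.

Hao, Y. & Orlitsky, A. 2020 Data amplification: instance-optimal property estimation. In *Proc. 37th Int. Conf. on Machine Learning*.

Hao, Y., Orlitsky, A., Suresh, A. T. & Wu, Y. 2018 Data amplification: a unified and competitive approach to property estimation. *Adv. Neural Inf. Process. Syst.* **31**.

Jiao, J., Venkat, K., Han, Y. & Weissman, T. 2015 Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory* **61**, 2835–2885.

Jiao, J., Gao, W. & Han, Y. 2018 The nearest neighbor information estimator is adaptively near minimax rate-optimal. *Adv. Neural Inf. Process. Syst.* **31**.

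Kozachenko, L. F. & Leonenko, N. N. 1987 Sample estimate of entropy of a random vector. *Probl. Inf. Transm.* **23**, 95–101.

Kraskov, A., Stögbauer, H. & Grassberger, P. 2004 Estimating mutual information. *Phys. Rev. E* **69**, 066138.

Noshad, M., Zeng, Y. & Hero, A. O. 2019 Scalable mutual information estimation using dependence graphs. In *Proc. IEEE ICASSP*. (arXiv:1801.09125)

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. & Clark, C. W. (eds) 2010 *NIST handbook of mathematical functions*. Cambridge, UK: Cambridge University Press.

Orlitsky, A., Suresh, A. T. & Wu, Y. 2016 Optimal prediction of the number of unseen species. *Proc. Natl Acad. Sci. USA* **113**, 13283–13288.

Polyanskiy, Y. & Wu, Y. 2019 Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. (arXiv:1902.05616)

Raskhodnikova, S., Ron, D., Shpilka, A. & Smith, A. 2009 Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* **39**, 813–842.

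Sricharan, K., Wei, D. & Hero, A. O. 2013 Ensemble estimators for multivariate entropy estimation. *IEEE Trans. Inf. Theory* **59**, 4374–4388.

Stone, C. J. 1977 Consistent nonparametric regression. *Ann. Stat.* **5**, 595–620.

Trefethen, L. N. 2013 *Approximation theory and approximation practice*. Philadelphia, PA: SIAM.

Vaidya, P. M. 1989 An $O(n\log n)$ algorithm for the all-nearest-neighbors problem. *Discrete Comput. Geom.* **4**, 101–115.

Wu, Y. & Yang, P. 2016 Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* **62**, 3702–3720.
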